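# Blind Source Separation through an Arbitrary Nonlinearity under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) is not identifiable, and most remedies either supply side information or confine the mixing to a special class of functions. Ghosh et al. (2023) showed that when sources act along independent random directions in a high-dimensional space, the mixing nearly obeys the orthogonality principle of Independent Mechanism Analysis (IMA). Their construction is additive, and it leaves open whether the sources can be found. We prove that they can, even behind an arbitrary nonlinearity. Let $x=H(b+Ws)$, where $H$ is any unknown bi-Lipschitz map on $\mathbb R^M$ and the directions $W$ and the offset $b$ are Gaussian. Suppose that $M$ exceeds a fixed polynomial in the number $d\ge3$ of sources, the distortion of $H$ and $1/\varepsilon$. Then regular bounded sources with nonzero excess kurtosis can be recovered to accuracy $\varepsilon$ from polynomially many unlabelled samples, in polynomial time. Dependent latents are recovered up to an affine map.

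## 1 Introduction

Nonlinear ICA asks for independent sources $s$, given observations $x=f(s)$. Without assumptions on $f$, many unrelated solutions fit the data equally well (Hyvärinen and Pajunen, 1999). IMA (Gresele et al., 2021) postulates that the Jacobian of $f$ has orthogonal columns. Ghosh et al. (2023) gave this postulate a statistical basis under the *manifold hypothesis*: if a few sources act on many observed coordinates along independent isotropic directions, approximate orthogonality follows from concentration of measure.

That argument stops short of source separation. It concerns maps of the form $\sum_k f_k(s_k)$, in which the sources never interact. It also yields only approximate orthogonality, whereas the accompanying results on spurious solutions assume an exactly conformal map. This leaves the question that motivates the genericity assumption: *is generic placement in high dimension enough to recover the sources?*

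We show that it is. We place the sources along a random affine subspace and then apply an arbitrary bi-Lipschitz map $H$. This map need not be smooth, additive, random or close to an isometry, provided it is chosen without knowledge of the subspace. A single algorithm, which knows only a bound on the distortion of $H$, then separates the sources in polynomial time.

Earlier guarantees without side information rest on structure in the mixing. Examples are local isometries (Horan et al., 2021), conformal and orthogonal maps (Buchholz et al., 2022; Simon et al., 2026), additive maps (Lachapelle et al., 2023), and analytic maps acting on sources with kinked densities (Manring and Huang, 2026). The approximate guarantees of Buchholz and Schölkopf (2024) and Nelson et al. (2026) have errors governed by the distance from an isometry.

The closest result is due to Isomura and Toyoizumi (2021). For a two-layer network with a random first layer, they show that PCA followed by linear ICA has vanishing error as the number of sources and the number of hidden units per source both grow. Our theorem covers every bi-Lipschitz nonlinearity and has no error floor at a fixed number of sources. To our knowledge, it is the first polynomial-time guarantee for nonlinear ICA with either property in a model that admits arbitrary bi-Lipschitz nonlinearities.

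**Structure and Main Contributions:**

- §2 recalls ICA, the IMA contrast and genericity.
- In §3, we show that under generic placement, observed distances are nearly an increasing function of latent distances.
- In §4, we prove the main result, Theorem 5: this function can be undone, and the sources separated, in polynomial time.
- In §5, we remove the random offset for homogeneous nonlinearities and positive sources, and show that it cannot be removed in general.

## 2 Background

Let $s\in\mathbb R^d$ have law $\mu$, and let $x=f(s)\in\mathbb R^m$. Write $\bar s_k=(s_k-\mathbb Es_k)/\sqrt{\operatorname{Var}s_k}$ for the standardized sources. A map $\hat s:\mathbb R^m\to\mathbb R^d$ *separates the sources to accuracy $\varepsilon$* if
$$\mathbb E\,\|\hat s(x)-P\bar s\|^2\le\varepsilon^2\quad\text{for some signed permutation matrix }P.$$
For linear $f$ and independent sources, at most one of them Gaussian, separation is possible (Comon, 1994). For nonlinear $f$, every $\mu$-preserving bijection $a$ gives a *spurious solution* $f\circ a$ with the same observed law.

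The IMA contrasts of Ghosh et al. (2023) are
$$c_{\rm IMA}(f,s)=\sum_{k=1}^d\log\|\partial_kf(s)\|-\tfrac12\log\det\big(J_f(s)^\top J_f(s)\big),\qquad C_{\rm IMA}(f,\mu)=\mathbb E\,c_{\rm IMA}(f,s).$$

*Genericity* expresses that a mechanism is not tuned to its input, by inserting a random transformation between the two. Janzing et al. (2010) used random rotations in this way for linear mechanisms, and Besserve et al. (2018) treated general groups. We use a random affine embedding. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

## 3 Generic mixing under the Manifold Hypothesis

Call $H:\mathbb R^M\to\mathbb R^m$ *$L$-bi-Lipschitz* if
$$\|z-z'\|\le\|H(z)-H(z')\|\le L\|z-z'\|\qquad\text{for all }z,z'.$$

**Definition 1 (Generic mixing).** Fix any $L$-bi-Lipschitz $H$ and any $\sigma\ge M^{-1/4}$. Draw the columns of $W\in\mathbb R^{M\times d}$ from $\mathcal N(0,I/M)$ and the offset $b$ from $\mathcal N(0,\sigma^2I)$, all independently. The generic mixing is
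$$f(s)=H(b+Ws),\qquad s\in[-1,1]^d .$$

For $H=\mathrm{id}$, this is the linear model of Ghosh et al. (2023) with a Gaussian prior, up to a translation. The offset represents causes that stay fixed across the data set. It may be small in each coordinate, although its norm is large.

Generic placement does not make $f$ linear. For example, take
$$H(z)=\big(z,\ \lambda M^{-1/2}\cos(\sqrt Mz),\ \lambda M^{-1/2}\sin(\sqrt Mz)\big),$$
with cosine and sine applied entrywise. Then $L=\sqrt{1+\lambda^2}$, and as $M\to\infty$,
$$\|f(s)-f(t)\|^2\to\|s-t\|^2+2\lambda^2\big(1-e^{-\|s-t\|^2/2}\big).$$
No affine map has these distances.

The IMA principle remains generic for every choice of $H$.

**Proposition 2.** *Let $M\ge C(d+\log(1/\delta))$, and let $\mu$ be any law on $[-1,1]^d$. With probability at least $1-\delta$, a generic mixing satisfies $C_{\rm IMA}(f,\mu)\le CL^3d^2/(\delta M^{1/4})$.*

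Orthogonality is an infinitesimal property, and in high dimension a sample of polynomial size typically contains no close pairs. For recovery we need a consequence of genericity that concerns distant points.

For $\Lambda\ge2$, let $\mathcal S(\Lambda)$ be the set of continuous functions $g:[0,\infty)\to\mathbb R$ that are $C^3$ on $(0,\infty)$ and satisfy
$$|g(0)|,\quad|g'(u)|,\quad u|g''(u)|,\quad u^2|g'''(u)|\ \le\ \Lambda\qquad(u>0).$$
Let $\mathcal S_+(\Lambda)$ consist of those that also have $g(0)=0$ and $g'\ge1/\Lambda$. We call its elements *links*.

**Theorem 3 (Distance law).** *Let $f$ be a generic mixing with $M\ge81L^4d^2$. With probability at least $1-1/M$, there is a link $B\in\mathcal S_+(CL^2)$ such that, for all $s,t\in[-1,1]^d$,*
$$\Big|\,\|f(s)-f(t)\|-\sqrt{B(\|s-t\|^2)}\,\Big|\le CLd\,M^{-1/4}\sqrt{\log M}.\tag{1}$$

An unknown function of $M$ variables thus affects the geometry of the data through a single function of one variable. The proof combines two classical ideas. Lipschitz functions become nearly symmetric on random subspaces (Milman, 1971). Averaging a Hilbert-valued map over a symmetry group gives an invariant kernel (Aharoni et al., 1985), whose form is constrained by positivity (Schoenberg, 1942). Daniely et al. (2016) use the same Hermite expansion for random networks.

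## 4 Recovering the sources under the Manifold Hypothesis

**Definition 4 (Regular latent law).** A law $\mu$ on $[-1,1]^d$ is *$\kappa$-regular*, with $\kappa\ge1$, if the following hold for independent $s,s'\sim\mu$:

- (a) the laws of $s$ and $s+v$ are within total variation distance $\kappa\|v\|$, for every $v\in\mathbb R^d$;
- (b) $\mathbb E|F(s)-F(s')|\le\kappa\,\mathbb E\|\nabla F(s)\|$ for every Lipschitz function $F$.

Suppose that the sources are independent, that each density $p_k$ has variation at most $\kappa_0$ on $\mathbb R$, and that its distribution function satisfies $\min(F_k,1-F_k)\le\kappa_0p_k$. Changing one coordinate at a time shows that $\mu$ is $2\kappa_0\sqrt d$-regular. This covers uniform and truncated Laplace sources, as well as multimodal densities of bounded variation that are bounded below on their supporting interval.

**Theorem 5 (Source separation).** *There are an absolute constant $C$ and an algorithm with the following property. Let $d\ge3$ and $\gamma,\delta,\varepsilon\in(0,1]$, and put*
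$$K=\Big(\frac{dL\kappa}{\gamma\delta\varepsilon}\Big)^{C}.$$
*Let $\mu$ be $\kappa$-regular, and let $f$ be a generic mixing with $M\ge K$. The algorithm receives $d,L,\kappa,\gamma,\delta,\varepsilon$ and $\lceil K\rceil$ independent samples of $x=f(s)$. It runs in time polynomial in $m$ and $K$. With probability at least $1-\delta$:*

1. *It outputs a map $\varphi$ such that $\mathbb E\|A^{-1}(\varphi(x)-v)-s\|^2\le\varepsilon^2$ for some invertible matrix $A$ and some vector $v$.*
2. *If the sources are independent and $|\mathbb E\bar s_k^4-3|\ge\gamma$ for all but at most one $k$, it also outputs a map that separates them to accuracy $\varepsilon$.*

*The same conclusions hold for every fixed $f$ that satisfies the conclusion of Theorem 3 with $M\ge K$. They persist if each observation is displaced by an arbitrary vector of norm at most $1/K$.*

The exponent $C$ does not depend on the distortion $L$ or on the number of sources. The theorem also excludes spurious solutions, however they are constructed.

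**Corollary 6.** *Let $f,f'$ satisfy the conclusion of Theorem 3 with $M\ge K$, where $\delta=1/3$. Let $s,s'$ be $\kappa$-regular source vectors as in part 2 of Theorem 5. If $f(s)=f'(s')$ almost surely, then $\mathbb E\|\bar s-P\bar s'\|^2\le4\varepsilon^2$ for some signed permutation $P$.*

Spurious solutions still fit the data, but they violate the distance law. They are therefore atypical for every choice of $H$.

### 4.1 The algorithm

Label each observation by its unknown latent point, and let $D(s,t)$ be the squared distance between two observations. The algorithm uses only these distances. Its parameters are set in Appendix B.

**Step 1: learn the link.** Split off anchors $a_0,\dots,a_d$, targets $t_1,\dots,t_n$ and probes $s_1,\dots,s_n$. Solve
$$\min_{\psi,\ \psi_{ji}}\ \frac1{n^2}\sum_{j,l=1}^n\Big|\,\psi\big(D(s_l,t_j)\big)-\sum_{i=0}^d\psi_{ji}\big(D(s_l,a_i)\big)\Big|.\tag{2}$$
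Here $\psi$ ranges over a spline approximation of $\mathcal S_+$, and each $\psi_{ji}$ over a spline approximation of $\mathcal S$. This is a linear program.

**Step 2: trilaterate.** With fresh anchors $a'_0,\dots,a'_d$, set
$$\varphi_i(x)=\psi\big(D(s,a'_i)\big)-\psi\big(D(s,a'_0)\big),\qquad i=1,\dots,d.$$

**Step 3: linear ICA.** Using $n$ fresh samples, whiten $\varphi(x)$ and diagonalize a random slice of its fourth cumulant tensor.

### 4.2 Why the linear program works

Recovering points from an increasing function of their distances is nonmetric multidimensional scaling (Kruskal, 1964), usually posed as a nonconvex problem. We use the fact that $\|s-t\|^2$, as a function of $s$, is an affine function of the $d+1$ quantities $\|s-a_i\|^2$. Hence $\psi=B^{-1}$, with each $\psi_{ji}$ an affine function of $B^{-1}$, makes (2) small. Letting the $\psi_{ji}$ vary freely makes the problem convex.

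The central point is that this relaxation admits no new solutions for $\psi$. When $d\ge3$, each $s$ has a nonzero traceless symmetric matrix $S$ with $(a_i-s)^\top S(a_i-s)=0$ for all $i$. The operator $\langle S,\nabla^2\rangle$ annihilates every function of a single $\|s-a_i\|^2$. Applied to the residual in (2), it leaves only a multiple of $(\psi\circ B)''$, so $\psi\circ B$ must be nearly affine. Lemma B.4 proves this with losses polynomial in $d$.

The objective (2) is related to the optimal transformations of Breiman and Friedman (1985). Lyu and Fu (2022) used linear dependencies and second derivatives to remove channel-wise distortions in post-nonlinear mixtures. Step 3 is standard (Cardoso and Souloumiac, 1993).

## 5 Mixing without an offset

The offset can be dropped when the sources are positive and $H$ is positively homogeneous, meaning that $H(rz)=rH(z)$ for $r\ge0$. This includes bi-Lipschitz bias-free leaky-ReLU networks, of any depth and with arbitrary weights.

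**Theorem 7.** *Let $d\ge5$, let $\mu$ be $\kappa$-regular and supported in $[1/2,1]^d$, and let $H$ be $L$-bi-Lipschitz and positively homogeneous. Then parts 1 and 2 of Theorem 5 hold for $f(s)=H(Ws)$, with a variant of the algorithm and with $L$ replaced by $2^{L^2}$ in the definition of $K$.*

Here the mean of the sources acts as an offset. With centred sources and no offset, the exponent of $d$ must grow with the distortion, whatever the running time.

**Proposition 8.** *Fix an odd $j\ge5$, and put $L=5\sqrt j$. Let $s$ be uniform on $[-1,1]^d$, with $d$ sufficiently large in terms of $j$, and let $d\le M\le d^{j/5}$. For every algorithm using $n\le d^{j/5}$ samples of $H(Ws)$, there is a positively homogeneous $L$-bi-Lipschitz $H$ on which it separates the sources to accuracy $1$ with probability less than $2/3$.*

## 6 Conclusion

Under the manifold hypothesis, generic placement does more than justify the IMA principle. It reduces nonlinear ICA with an arbitrary bi-Lipschitz nonlinearity to linear ICA, and the reduction takes polynomial time.

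The exponents in our proofs are large, and we make no claim about practical sample sizes. We also do not settle identifiability of the exact IMA class. The optimal dependence on $M$, and the case of a non-homogeneous nonlinearity without an offset, remain open.

---

# APPENDIX

## Overview

- Appendix A proves Proposition 2 and Theorem 3.
- Appendix B analyses the algorithm and proves Theorem 5 and Corollary 6.
- Appendix C proves Theorem 7 and Proposition 8.

## A Proofs of the results in Section 3

### A.1 Preliminaries

We use four standard facts (see Vershynin, 2018, and O'Donnell, 2014, Chapter 11).

**(F1)** An $\ell$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\operatorname{Var}X\le\ell^2$ and $\Pr[|X-\mathbb EX|>r]\le2e^{-r^2/(2\ell^2)}$.

**(F2)** For $k\le M$, the singular values of an $M\times k$ matrix with independent $\mathcal N(0,1/M)$ entries are within $\sqrt{k/M}+r$ of $1$, with probability at least $1-2e^{-Mr^2/2}$.

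**(F3)** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\tau I$. For a square-integrable vector-valued function $\phi$, the Hermite expansion gives $\mathbb E\langle\phi(Z),\phi(Z')\rangle=\sum_{j\ge0}c_j\tau^j$. The coefficients $c_j\ge0$ depend only on $\phi$.

**(F4)** Suppose a set of unit vectors has an $r$-net of size at most $(R/r)^k$ for every $r\le1$, where $R\ge2$. Let $\Pi$ have $m\ge Ck\log R$ rows and independent $\mathcal N(0,1/m)$ entries. With probability at least $1-2e^{-cm}$, every $v$ in the set has $\|\Pi v\|\in[1/2,3/2]$.

In this appendix, for a generic mixing we put $\beta=M^{1/4}$. Since $\sigma^2\ge\beta^2/M$, we can write $b=\beta w_0+b'$, where $w_0\sim\mathcal N(0,I/M)$ is independent of $b'$ and $W$. We condition on $b'$ and absorb it into $H$. With $G=[w_0,W]$, this gives
$$f(s)=H\big(G(\beta,s)\big).\tag{3}$$

### A.2 Bound on the IMA contrast

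*Proof of Proposition 2.* Fix $s$, and put $z=G(\beta,s)$ and $\theta=(\beta,s)/\|(\beta,s)\|$. By Rademacher's theorem, $T=J_H(z)$ exists almost surely. Its singular values lie in $[1,L]$, and $J_f(s)=TW$.

Let $w'\sim\mathcal N(0,I/M)$ be independent of $G$. The matrix $G+(w'-G\theta)\theta^\top$ has the law of $G$ and is independent of $z$. Its last $d$ columns form a matrix $W'$ with
$$\|W-W'\|_F\le\|w'-G\theta\|\sqrt d/\beta .$$
Given $z$, the matrix $(TW')^\top TW'$ has mean $\lambda I$, where $\lambda=\|T\|_F^2/M\ge1$, and its entries have variance at most $2L^4/M$. Hence $E=J_f^\top J_f/\lambda-I$ satisfies
$$\mathbb E\|E\|_F\le CL^2\big(\sqrt d/\beta+d/\sqrt M\big)\le CL^2dM^{-1/4}.$$

If $\|E\|_F\le1/2$, then $c_{\rm IMA}\le\frac12(\operatorname{tr}E-\log\det(I+E))\le\|E\|_F^2$. By (F2), the singular values of $W$ lie in $[1/2,2]$ with probability at least $1-\delta/2$. On that event $c_{\rm IMA}\le d\log(4L)$, and hence $c_{\rm IMA}\le2d\log(4L)\|E\|_F$ whatever the size of $E$. Integrate over $s$ and apply Markov's inequality. ∎

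### A.3 The distance law

**Lemma A.1.** *Let $k\ge2$, $M\ge\max(k,7)$ and $\beta>0$. Let $G\in\mathbb R^{M\times k}$ have independent $\mathcal N(0,1/M)$ entries, and put $F(\theta)=H(\beta G\theta)$ for unit vectors $\theta$. Then*
$$\mathbb E\|F(\theta)-F(\theta')\|^2=B(\beta^2\|\theta-\theta'\|^2),\qquad B(u)=2\sum_{j\ge1}c_j\Big(1-\big(1-\tfrac u{2\beta^2}\big)^j\Big),$$
*with $c_j\ge0$, and the following hold.*

1. *We have $u\le B(u)\le L^2u$ on $[0,4\beta^2]$, and $\sum_jjc_j\le L^2\beta^2$.*
2. *On $(0,2\beta^2]$, $B$ is concave, with $0\le B'\le L^2$, $u|B''|\le L^2$ and $u^2|B'''|\le2L^2$.*
3. *Let $\nu^2=\mathbb E\|F(\theta)-H(0)\|^2$. With probability at least $1-1/M$, for all $\theta,\theta'$ the quantities*
$$\Big|\|F(\theta)-F(\theta')\|-\sqrt{B(\beta^2\|\theta-\theta'\|^2)}\Big|\quad\text{and}\quad\big|\|F(\theta)-H(0)\|-\nu\big|$$
*are at most $CL\beta\sqrt{k\log M/M}$.*

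*Proof.* The formula is (F3) with $\phi(Z)=H(\beta Z/\sqrt M)$. The bi-Lipschitz inequalities and $\mathbb E\|Gv\|^2=\|v\|^2$ give $u\le B(u)\le L^2u$. Letting $u\downarrow0$ gives the bound on $\sum jc_j$.

For part 2, put $\tau=1-u/(2\beta^2)\in[0,1)$. Then $B'(u)=\beta^{-2}\sum_jjc_j\tau^{j-1}$, which is nonnegative and nonincreasing in $u$. In $u|B''|$ and $u^2|B'''|$, the factor $\tau^{j-1}$ is replaced by
$$(j-1)(1-\tau)\tau^{j-2}\quad\text{and}\quad(j-1)(j-2)(1-\tau)^2\tau^{j-3},$$
respectively. The first is a binomial probability, and the second is twice one.

For part 3, the variable $X=\|F(\theta)-F(\theta')\|$ is a $2L\beta/\sqrt M$-Lipschitz function of the standard Gaussian matrix $\sqrt MG$. Also, $|\mathbb EX-\sqrt{\mathbb EX^2}|\le\sqrt{\operatorname{Var}X}$. Apply (F1) and a union bound to all pairs from an $M^{-1/2}$-net of the sphere, of size at most $(3\sqrt M)^k$. This gives the estimate on the net, except with probability $1/(4M)$.

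By (F2), $\|G\|\le3$ except with probability $2e^{-M/2}\le1/(2M)$. On this event, $X$ and $\sqrt{\mathbb EX^2}$ are $3L\beta$-Lipschitz in each of $\theta$ and $\theta'$, so the estimate extends to the sphere. The same argument applies to $\|F(\theta)-H(0)\|$. ∎

We also need an **extension rule**. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Suppose $B$ satisfies the conditions defining $\mathcal S_+(\Lambda)$ on $[0,2U]$. Replacing $B'(u)$ by $\chi(u/U)B'(u)+1-\chi(u/U)$ gives an element of $\mathcal S_+(C\Lambda)$ that equals $B$ on $[0,U]$.

*Proof of Theorem 3.* Apply Lemma A.1 to (3), with $k=d+1$. The hypothesis on $M$ says that $\beta\ge3L\sqrt d$. For $u\le8d$, concavity gives
$$B'(u)\ge\frac{B(2\beta^2)-B(u)}{2\beta^2-u}\ge\frac{2\beta^2-L^2u}{2\beta^2}\ge\frac12 .$$
By the extension rule, $B$ agrees on $[0,4d]$ with a link in $\mathcal S_+(CL^2)$.

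Lift $s$ to the unit vector $\theta(s)=(\sqrt{\beta^2-\|s\|^2},\,s)/\beta$. Then $\|\beta\theta(s)-(\beta,s)\|\le d/\beta$. On the event constructed in the lemma we have $\|G\|\le3$, so
$$\|f(s)-F(\theta(s))\|\le3Ld/\beta,\qquad\big|\beta\|\theta(s)-\theta(t)\|-\|s-t\|\big|\le2d/\beta .$$
Concavity also gives $B(u)\ge uB'(u)$, so $r\mapsto\sqrt{B(r^2)}$ is $L$-Lipschitz for $r^2\le2\beta^2$. Together with part 3 of the lemma, these bounds prove (1). ∎

## B Proofs of the results in Section 4

### B.1 Setting

We treat two cases together. The second is needed for Theorem 7.

| Case | Domain $Q$ | Chart $\pi(s)$ | Dissimilarity $D$ |
|---|---|---|---|
| flat, $d\ge3$ | $[-1,1]^d$ | $s$ | $\lVert x-x'\rVert^2$ |
| spherical, $d\ge5$ | $[1/2,1]^d$ | $s/\lVert s\rVert$ | $\big\lVert x/\lVert x\rVert-x'/\lVert x'\rVert\big\rVert^2$ |

Let $\mu$ be $\kappa$-regular and supported in $Q$, and put $y(s,t)=\|\pi(s)-\pi(t)\|^2\le4d$. Assume that some $B\in\mathcal S_+(\Lambda)$ satisfies
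$$|D(s,t)-B(y(s,t))|\le\eta\qquad\text{for all }s,t\in Q.\tag{4}$$
In the spherical case, assume also that $|\|x\|-\nu\|s\||\le\eta$ for a constant $\nu\in[1,\Lambda]$, and multiply the output of Step 2 by $\|x\|$.

Put $N=d\Lambda\kappa/(\gamma\delta)$. We write $X\lesssim Y$ for $X\le N^CY$, with $C$ absolute. The implied factor never depends on $\eta$. We take $n=\lceil N^C\eta^{-3}\rceil$ with $C$ large, and at the end we choose $\eta=(\varepsilon/N)^{C}$. An event is *likely* if it fails with probability at most $\delta/20$. Fewer than ten such events are used.

### B.2 Helper lemmas

**Lemma B.1 (Anti-concentration).** *Let $s\sim\mu$ and $\lambda>0$.*

1. *If a Borel set meets every line in some fixed direction in length at most $\ell$, its measure is at most $2\sqrt{\kappa\ell}$.*
2. *If $q$ is a quadratic polynomial whose symmetric matrix has operator norm at least $1/3$, then $\Pr[|q(s)|\le\lambda]\lesssim\lambda^{1/4}$.*
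3. *For every unit vector $(v_0,v)\in\mathbb R^{d+1}$, we have $\Pr[|v_0+\langle v,\pi(s)\rangle|\le\lambda]\lesssim\lambda^{1/4}$. In particular, $\Pr[\|\pi(s)-\pi(t)\|\le\lambda]\lesssim\lambda^{1/4}$ for every $t\in Q$.*

*Proof.* For part 1, shift $s$ in the given direction by an independent amount uniform on $[0,h]$. The shifted point lies in the set with probability at most $\ell/h$. By Definition 4(a), the measure of the set is at most $\ell/h+\kappa h$. Optimize over $h$.

For part 2, restrict $q$ to lines parallel to an eigenvector of largest absolute eigenvalue. On each line, $\{|q|\le\lambda\}$ has length at most $C\sqrt\lambda$, so part 1 applies.

For part 3, we may assume $\lambda<1/2$. In the flat case the event is empty if $\|v\|<1/(4\sqrt d)$, and otherwise it is a slab of width at most $8\sqrt d\lambda$. In the spherical case the event implies
$$\big|v_0^2\|s\|^2-\langle v,s\rangle^2\big|\le2d\lambda .$$
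This quadratic form has eigenvalues $v_0^2$ and $2v_0^2-1$, so part 2 applies. The last assertion follows by considering the first coordinate. ∎

**Lemma B.2 (Anchors).** *For independent $a_0,\dots,a_d\sim\mu$, it is likely that the matrix with columns $(1,\pi(a_i))$ has an inverse of norm $\lesssim1$.*

*Proof.* Condition on all columns but one, and apply Lemma B.1(3) to a unit vector orthogonal to them. By a union bound, it is likely that every column is at distance $\gtrsim1$ from the span of the others. The reciprocals of these distances are the row norms of the inverse. ∎

**Lemma B.3 (Splines).** *Let $\Lambda_1,V\ge2$ and $\eta<1/2$. There are families $\mathcal P\subset\mathcal S(C\Lambda_1)$ and $\mathcal P_+\subset\mathcal S_+(C\Lambda_1)$ that approximate every element of $\mathcal S(\Lambda_1)$ and $\mathcal S_+(\Lambda_1)$, respectively, within $C\Lambda_1V\eta$ on $[0,V]$. Each is an affine image of an explicit polytope with $O(\eta^{-1}\log(V/\eta))$ variables and constraints.*

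*Proof.* Write $h(r)=g'(e^r)$. Up to absolute factors, the derivative bounds on $g$ are bounds on $h$, $h'$ and $h''$. With a smooth cutoff, interpolate between $h$ on $[\log\eta,\log V]$ and the constant $1$ outside the unit neighbourhood of this interval. This changes $g$ by at most $C\Lambda_1\eta$ on $[0,V]$ and preserves the bounds up to an absolute factor.

Let $\phi$ be the centred cubic B-spline. Define $\mathcal P$ by
$$g'(e^r)=\sum_ih_i\,\phi(r/\eta-i),$$
where $h_i=1$ when $i\eta$ lies outside that neighbourhood, subject to
$$|g(0)|,\quad|h_i|,\quad|h_{i+1}-h_i|/\eta,\quad|h_{i+1}-2h_i+h_{i-1}|/\eta^2\ \le\ C\Lambda_1 .$$
For $\mathcal P_+$, add $g(0)=0$ and $h_i\ge1/\Lambda_1$.

The spline and its first two derivatives are convex combinations of the coefficients and of their first and second difference quotients, respectively. This gives the inclusions. The choice $h_i=h(i\eta)$ is feasible and approximates $h$ within $C\Lambda_1\eta$. Integrating gives the claim. ∎

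The chain rule gives two closure properties, which we use without further comment. The inverse of a link is a link. Composing an element of $\mathcal S$ or $\mathcal S_+$ with a link on the right stays in the same class. In both cases the parameter grows at most polynomially, because a link is comparable to its argument.

### B.3 Rigidity of the relaxation

Fix $a_0,\dots,a_d\in Q$ and $\Lambda_2\lesssim1$. Define
$$R(g,t)=\inf_{g_0,\dots,g_d\in\mathcal S(\Lambda_2)}\ \mathbb E_s\Big|g(y(s,t))-\sum_{i=0}^dg_i(y(s,a_i))\Big| .$$

**Lemma B.4 (Rigidity).** *Suppose that $g\in\mathcal S_+(\Lambda_2)$ and $\mathbb E_tR(g,t)\lesssim\eta$. Then there are $\alpha\in[1/\Lambda_2,\Lambda_2]$ and $\alpha_0\in\mathbb R$ such that, for independent $s,t\sim\mu$,*
$$\mathbb E\,|g(y(s,t))-\alpha\,y(s,t)-\alpha_0|\lesssim\eta^c .$$

*Proof.* **A small residual has a small Hessian.** Fix $t$ and $g_0,\dots,g_d$, and put
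$$\Phi(s)=g(y(s,t))-\sum_ig_i(y(s,a_i)).$$
We claim that, for every $h>0$,
$$\mathbb E|\Phi(s)|\le h^4\quad\Longrightarrow\quad\mathbb E\|\nabla^2\Phi(s)\|\lesssim h^{1/8}.\tag{5}$$

Let $\rho(s)$ be the minimum of $1$ and the distances from $\pi(s)$ to $\pi(t),\pi(a_0),\dots,\pi(a_d)$. On the $1/4$-neighbourhood of $Q$, the chart $\pi$ is $2$-Lipschitz and has bounded derivatives up to order three. Wherever $\rho>0$ in this neighbourhood, the definition of $\mathcal S$ therefore gives
$$\|\nabla^2\Phi\|\lesssim1,\qquad\|\nabla^3\Phi\|\lesssim1/\rho .$$
By the first bound, we may assume $h\le1/64$.

Consider the $O(d^2)$ points $s$, $s+he_k$ and $s+he_k+he_l$. By Markov's inequality and Definition 4(a), $|\Phi|$ exceeds $h^3$ at any given one of them with probability at most $h+2\kappa h$. By Lemma B.1(3), $\Pr[\rho(s)\le\sqrt h]\lesssim h^{1/8}$.

Outside these events, $\rho\ge\sqrt h/2$ on the ball of radius $2h$ about $s$. Taylor's theorem then gives
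$$\Big|\partial_k\partial_l\Phi(s)-\frac{\Phi(s+he_k+he_l)-\Phi(s+he_k)-\Phi(s+he_l)+\Phi(s)}{h^2}\Big|\lesssim\sqrt h,$$
and the quotient is at most $4h$ in absolute value. On the exceptional events, use $\|\nabla^2\Phi\|\lesssim1$. This proves (5).

**Eliminating the anchors.** For each $s$, choose measurably a symmetric matrix $S=S(s)$ of operator norm $1$ such that
$$\operatorname{tr}S=0,\qquad(a_i-s)^\top S(a_i-s)=0\quad(i=0,\dots,d).$$
In the spherical case, require also that $Ss=0$. The display imposes $d+2$ linear conditions on a space of dimension $d(d+1)/2$ in the flat case and $d(d-1)/2$ in the spherical case. Our assumptions on $d$ thus ensure that $S$ exists. It does not depend on $t$.

In the flat case, $\nabla_s^2y=2I$. In the spherical case, $y=2-2\langle s,\pi(t)\rangle/\|s\|$, and the restriction of $\nabla_s^2y$ to $s^\perp$ is a multiple of the identity. In both cases,
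$$\langle S,\nabla_s^2y\rangle=0,\qquad(\nabla_sy)^\top S\,\nabla_sy=\zeta\,q,\qquad q=(t-s)^\top S(t-s),$$
where $\zeta=4$ or $\zeta=4/(\|s\|^2\|t\|^2)$, respectively. In particular, $\zeta\gtrsim1$.

The same identities hold with $a_i$ in place of $t$, and then $q=0$. All anchor terms therefore drop out:
$$\langle S,\nabla^2\Phi(s)\rangle=\zeta\,g''(y(s,t))\,q .$$
The right side does not involve the $g_i$. Taking the infimum over them in (5) gives $\mathbb E_s|g''(y)q|\lesssim R(g,t)^{1/32}$. By Jensen's inequality,
$$\mathbb E_{s,t}|g''(y)\,q|\lesssim\eta^{1/32}.\tag{6}$$

**Integrating twice.** Put $\lambda=\eta^{1/64}$ and $u_0=\lambda^{1/8}$. Lemma B.1(2), applied to $t$ with $s$ fixed, gives $\Pr[|q|\le\lambda]\lesssim\lambda^{1/4}$. The function $F(s,t)=g'(\max(y,u_0))$ is Lipschitz on $Q\times Q$, with
$$\|\nabla F\|\lesssim|g''(y)|\,\mathbf 1_{y>u_0}\lesssim1/u_0\quad\text{almost everywhere.}$$
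Splitting according to whether $|q|>\lambda$ and using (6), we obtain
$$\mathbb E\|\nabla F\|\lesssim\eta^{1/32}/\lambda+\lambda^{1/4}/u_0\lesssim u_0 .$$

Let $\alpha=\mathbb EF\in[1/\Lambda_2,\Lambda_2]$. Applying Definition 4(b) in $s$ and in $t$ gives $\mathbb E|F-\alpha|\lesssim u_0$. Since $\Pr[y\le u_0]\lesssim u_0^{1/8}$, it follows that $\mathbb E|g'(y)-\alpha|\lesssim u_0^{1/8}$.

Finally, the Lipschitz function $g(y)-\alpha y$ has gradient $(g'(y)-\alpha)\nabla y$. A second application of Definition 4(b) proves the lemma, with $\alpha_0$ the mean of this function. ∎

### B.4 Analysis of the algorithm

**Step 1.** Condition on anchors that satisfy Lemma B.2. Every $t\in Q$ then has a representation $\pi(t)=\sum_i\omega_i\pi(a_i)$, with $\sum_i\omega_i=1$ and $|\omega_i|\lesssim1$. Expanding squares gives
$$y(s,t)=\sum_i\omega_i\,y(s,a_i)+\Big(\|\pi(t)\|^2-\sum_i\omega_i\|\pi(a_i)\|^2\Big).$$

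Solve (2), to additive accuracy $\eta$, over the families of Lemma B.3 with $V=4d\Lambda+1$ and $\Lambda_1=N^C$. For $C$ large, these families contain approximations to $\psi=B^{-1}$ and $\psi_{ji}=\omega_i(t_j)B^{-1}$, with the constant in parentheses added to $\psi_{j0}$. By (4), the computed solution therefore has value $\lesssim\eta$.

For this solution, put $g=\psi\circ B$ and $g_{ji}=\psi_{ji}\circ B$. These lie in $\mathcal S_+(\Lambda_2)$ and $\mathcal S(\Lambda_2)$, respectively, for a deterministic $\Lambda_2\lesssim1$. By (4) again,
$$\frac1{n^2}\sum_{j,l}\Big|g(y(s_l,t_j))-\sum_ig_{ji}(y(s_l,a_i))\Big|\lesssim\eta .$$

On $[0,4d]$, the class $\mathcal S(\Lambda_2)$ is bounded and uniformly Lipschitz. It thus has an $\eta$-net in the supremum norm whose size has logarithm $\lesssim1/\eta$. The same holds for $(d+2)$-tuples of its elements.

Apply Hoeffding's inequality over the probes, with a union bound over these tuples and over $j$. It is likely that all averages over $l$ are within $C d\eta$ of their expectations, so $\frac1n\sum_jR(g,t_j)\lesssim\eta$.

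The function $R(g,t)$ is $\lesssim1$ and is $1$-Lipschitz in $g$ for the supremum norm. The same argument, applied over the targets, makes it likely that $\mathbb E_tR(g,t)\lesssim\eta$. Hence Lemma B.4 applies.

**Step 2.** By Lemma B.4 and Markov's inequality, it is likely that every fresh anchor satisfies
$$\mathbb E_s|g(y(s,a_i'))-\alpha y(s,a_i')-\alpha_0|\lesssim\eta^c .$$
Moreover,
$$y(s,a_i')-y(s,a_0')=-2\langle\pi(s),\pi(a_i')-\pi(a_0')\rangle+\|\pi(a_i')\|^2-\|\pi(a_0')\|^2 .$$
By Lemma B.2, it is likely that the matrix with rows $\pi(a_i')-\pi(a_0')$ has an inverse of norm $\lesssim1$.

In the flat case the last display is affine in $s$. In the spherical case its constant term vanishes, and multiplication by $\|x\|$ turns $\pi(s)$ into $\nu s$, up to error $\eta$. In both cases,
$$\mathbb E\|\varphi(x)-As-v\|\lesssim\eta^c,\qquad\|A\|,\ \|A^{-1}\|,\ \|v\|,\ \|\varphi(x)\|\lesssim1,\tag{7}$$
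for some $A$ and $v$. Since the error is bounded, its mean square is also $\lesssim\eta^c$. This gives part 1 of Theorem 5 once $\eta=(\varepsilon/N)^C$ with $C$ large.

**Step 3.** Now let the sources be independent. Lemma B.1(1) gives $\operatorname{Var}s_k\gtrsim1$. Hence $As+v=A_1\bar s+v_1$, with $\|A_1\|,\|A_1^{-1}\|\lesssim1$.

By (4), $\varphi(x)$ differs by $\lesssim\eta$ from a bounded function of $s$ alone. By (7) and Hoeffding's inequality, it is likely that its empirical moments of order at most four differ by $\lesssim\eta^c$ from the moments of $A_1\bar s+v_1$.

Exact centring and whitening of the latter vector gives $w=O\bar s$, where $O=(A_1A_1^\top)^{-1/2}A_1$ is orthogonal, with columns $o_k$. Let $Z$ be the symmetric part of a standard Gaussian $d\times d$ matrix. Independence of the sources gives
$$\mathbb E_s\big[(w^\top Zw)\,ww^\top\big]-(\operatorname{tr}Z)I-2Z=\sum_k(\mathbb E\bar s_k^4-3)\,(o_k^\top Zo_k)\,o_ko_k^\top .\tag{8}$$
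The variables $o_k^\top Zo_k$ are independent standard Gaussians. The difference between the eigenvalues belonging to $o_k$ and $o_l$, for $k\ne l$, is therefore Gaussian with standard deviation at least $\gamma$. So it is likely that all eigenvalue gaps are $\gtrsim1$ and that $\|Z\|\lesssim1$.

The inverse square root has Lipschitz constant $\lesssim1$ on symmetric matrices whose eigenvalues are $\gtrsim1$. The empirical version of (8) thus has error $\lesssim\eta^c$. By the Davis–Kahan theorem, a perturbation moves each unit eigenvector, up to sign, by at most $C$ times its norm divided by the smallest gap. The empirical eigenvectors therefore differ by $\lesssim\eta^c$ from the $\pm o_k$, in some order.

Let $\hat s(x)$ be the coordinates of the centred and whitened $\varphi(x)$ in this eigenbasis. Then $\mathbb E\|\hat s(x)-P\bar s\|^2\lesssim\eta^c$ for a signed permutation $P$. This is at most $\varepsilon^2$ for $\eta=(\varepsilon/N)^C$ with $C$ large.

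*Proof of Theorem 5.* Use the flat case with $\Lambda=CL^2$. If the exponent in $K$ is large enough, the conclusion of Theorem 3 is likely and implies (4), including after displacements of size $1/K$. The analysis above uses no other property of $f$. It needs $3n+2(d+1)\le K$ samples. The computation consists of pairwise distances, one linear program of polynomial size, and two symmetric eigendecompositions, each to inverse-polynomial accuracy. ∎

*Proof of Corollary 6.* The algorithm receives the same input distribution under both models and succeeds under each with probability at least $2/3$. Some output $\hat s$ therefore succeeds under both. Apply the triangle inequality in $L^2$. ∎

## C Proofs of the results in Section 5

### C.1 Homogeneous nonlinearities

*Proof of Theorem 7.* Apply Lemma A.1 with $G=W$ and $\beta=1$. Homogeneity gives $H(0)=0$ and $f(s)=\|s\|F(\pi(s))$. Also, $\nu\in[1,L]$.

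For $s,t\in[1/2,1]^d$, we have $s_kt_k\ge\frac25(s_k^2+t_k^2)$ for every $k$. Hence $\langle\pi(s),\pi(t)\rangle\ge4/5$, so $y(s,t)\le2/5$.

From $B(2)\ge2$ we get $\sum_{j\ge1}c_j\ge1$. Since $\sum_jjc_j\le L^2$, the indices $1\le j\le2L^2$ carry mass at least $1/2$. For $u\le1$, it follows that
$$B'(u)=\sum_jjc_j(1-u/2)^{j-1}\ge4^{-L^2}.$$
By the extension rule, $B/\nu^2$ agrees on $[0,2/5]$ with a link in $\mathcal S_+(\Lambda)$, where $\Lambda=CL^24^{L^2}$.

For $M\ge K$, part 3 of Lemma A.1 makes it likely that (4) holds with this link for the normalized observations, and that $|\|x\|-\nu\|s\||\le\eta$. The spherical case of Appendix B completes the proof. ∎

### C.2 The lower bound

*Proof of Proposition 8.* All limits are taken as $d\to\infty$ with $j$ fixed.

**A random nonlinearity.** Let $T(z)=\|z\|(z/\|z\|)^{\otimes j}$, with $T(0)=0$. If $z,z'$ have norms $r,r'$ and cosine $\tau$, then
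$$\|T(z)-T(z')\|^2=(r-r')^2+2rr'(1-\tau^j).$$
Since $j$ is odd, $(1-\tau^j)/(1-\tau)\in[1/2,j]$. Thus $T$ changes distances by factors in $[1/\sqrt2,\sqrt j]$.

Every normalized difference $T(z)-T(z')$ has the form $U^{\otimes j}v$, where $U:\mathbb R^2\to\mathbb R^M$ is a linear isometry and $v$ is a unit symmetric tensor of order $j$ on $\mathbb R^2$. This expression is $j$-Lipschitz in $U$ and $1$-Lipschitz in $v$. These unit vectors therefore have $r$-nets of size at most $(Cj/r)^{2M+j+1}$.

Take $\Pi$ as in (F4), with $m=C_jM$ for a large integer $C_j$. With probability $1-o(1)$, the homogeneous map $H=2\sqrt2\,\Pi T$ is $5\sqrt j$-bi-Lipschitz.

**The data hide signs.** Draw $n+2$ latent points, the last two being test points $s,s'$. By Hoeffding's inequality, (F2) applied to the plane of each pair, and a union bound, all pairwise cosines between their images under $W$ are at most $d^{-1/3}$ in absolute value, with probability $1-o(1)$.

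Condition on $W$ and on such latent points, leaving $\Pi$ random. The $m$ rows of the data matrix are independent centred Gaussian vectors. Their correlation matrix $\Gamma$ satisfies $\|\Gamma-I\|_F\le(n+2)d^{-j/3}$. The Kullback–Leibler divergence from the model with the same variances and no correlations is
$$-\tfrac m2\log\det\Gamma\le m\|\Gamma-I\|_F^2=O(d^{3j/5-2j/3})=o(1).$$

In the uncorrelated model, the conditional law of the data is unchanged when $s$ is replaced by $-s$. By Pinsker's inequality, no function of the actual data predicts the sign of $\langle s,s'\rangle$ with probability above $1/2+o(1)$.

**Separation would reveal signs.** Suppose that $\hat s$, computed from the first $n$ observations, separates the sources to accuracy $1$. The vectors $\bar s,\bar s'$ are independent with identity covariance, so
$$\mathbb E\,\big|\langle\hat s(x),\hat s(x')\rangle-\langle\bar s,\bar s'\rangle\big|\le3 .$$
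Meanwhile, $\langle\bar s,\bar s'\rangle/\sqrt d$ converges in law to a standard Gaussian. The two inner products thus have the same sign with probability $1-o(1)$.

An algorithm that succeeded with probability at least $2/3$ for every admissible $H$ would therefore predict the sign with probability at least $2/3-o(1)$. This contradicts the bound of $1/2+o(1)$. ∎
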